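# Regret of Robust Decisions over a General Utility Set: Moments versus Standard Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret, measured in true expected utility, of the maximin decision in the model of Hu, Bansal and Mehrotra. In this model marginal utility lies in a band and concavity is not imposed. We assume finitely many scenarios, $m$ exactly answered questions, and a Lipschitz true marginal utility lying strictly inside a Lipschitz band.

Suppose the questions fix the first $m$ moments of the utility, and the true optimum has quadratic growth and distinct interior outcomes. Then the cost of ambiguity is asymptotic to an explicit constant over $m$, yet the regret is $O(m^{-2})$. No questionnaire designed without knowledge of the decision problem achieves a better worst-case order, whatever deterministic rule is used to decide.

For standard gambles at equally spaced outcomes, the rate is set by simultaneous Diophantine approximation. Take a strongly concave true utility and a $K$-scenario return matrix drawn from a density, and suppose the true optimal portfolio holds $n+1\ge2$ assets. Then both the cost and the regret have exact order $m^{-2K/(2K-n)}$ in probability. In such markets, gambles asymptotically give the better guarantee and the worse decision.

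**Key Words:** Preference Robust Optimization, Utility Assessment, Markov Moment Problem, Diophantine Approximation, Portfolio Optimization

## 1 Introduction

A decision maker (DM) who answers finitely many questions reveals only a set $\mathfrak U$ of possible utility functions. Hu, Bansal and Mehrotra (2015) choose a decision by solving

$$\max_{x\in\mathcal X}\ \min_{u\in\mathfrak U}\ \mathbb E[u(\xi(x))],\tag{RVM}$$

where $\xi(x)$ has $K$ scenarios. Their set is specified by a lower and an upper bound on marginal utility, together with auxiliary conditions. These conditions may come from gambles, or from the moments of $u$ regarded as a distribution function. They measure the effect of $\mathfrak U$ by the cost of ambiguity, which is the resulting fall in the optimal value.

The DM, however, receives the true expected utility of the chosen decision. We therefore ask: *after $m$ assessments, how much true utility does the robust decision lose, and does the cost of ambiguity tell us which assessment method loses less?* We call this loss the regret. Both methods determine the utility to uniform accuracy $O(1/m)$, so the usual perturbation argument bounds the regret of each by $O(1/m)$.

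Our results separate the two methods. All of them assume exact answers and a Lipschitz true marginal utility strictly inside a Lipschitz band.

1. For moments, we find the worst-case utility of an outcome vector with separated interior coordinates up to an error $O(m^{-2})$ (Theorem 3.2).
2. If the true optimum is such a vector and has quadratic growth, the regret under moments is $O(m^{-2})$ (Theorem 3.1). This order is optimal among deterministic procedures whose questions do not depend on the decision problem (Theorem 3.3). The separation condition cannot be dropped (Proposition 3.4).
3. For equally spaced standard gambles, we find the exact order of the regret in a random market with a strongly concave true utility (Theorem 4.1).
4. No placement of the gambles gives the robust decision a worst-case regret of order better than $1/m$ (Proposition 4.4).

In the random market, when the true optimal portfolio holds $n+1\ge2$ assets, the comparison is as follows. Orders are in probability, and $1<2K/(2K-n)<2$.

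| Assessment | Cost of ambiguity | Regret |
|---|---|---|
| $m$ standard gambles | $\asymp m^{-2K/(2K-n)}$ | $\asymp m^{-2K/(2K-n)}$ |
| $m$ moments | $\asymp m^{-1}$ | $O(m^{-2})$ |

The reason for the reversal is simple. Gambles remove all ambiguity at the assessed outcomes, so the robust investor distorts the portfolio to bring its returns close to them. This improves the guarantee at the expense of true utility. Moments leave an ambiguity penalty that is larger but nearly flat, and a flat penalty hardly moves the optimum.

### 1.1 Literature Review on Preference Robust Optimization and Moment Bounds

Maximin over utility functions was axiomatized by Maccheroni (2002). It was developed as an optimization model by Armbruster and Delage (2015) and Hu and Mehrotra (2015). Moment assessment of utilities is due to Abbas (2007). Guo et al. (2024) and Wu et al. (2023) bound the errors caused by piecewise linear approximation of the utility set.

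Convergence rates for elicitation are recent. Chen, Liu and Xu (2026) obtain uniform error $O(m^{-1}\log m)$ from $m$ adaptive binary comparisons for concave Lipschitz utilities. Wei et al. (2026) prove convergence of a polyhedral method for increasing Lipschitz utilities, and Chen and Liu (2026) treat response errors. Bounds on the uniform error of the utility give regret bounds of the same order, and cannot detect the differences shown above. To our knowledge, neither regret rate in the table has appeared before.

Bounding a distribution function from its moments and from bounds on its density is Markov's moment problem (Krein and Nudelman, 1977). By duality it is a problem of asymmetric $L^1$ approximation. For one outcome and a band of constant width, our leading term belongs to the theory of Nikol'skii (1947), Hörmander (1954), and Motornyi and Pas'ko (2011), and we claim no novelty for it. Gilboa and Peled (2014) bound the derivative of the extremal distribution function when the competing measures have no density bound. We need a variable band, several outcomes at once, and a remainder of order $m^{-2}$.

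Several of our tools are classical. The phase correction in Appendix C adapts the Szegő function (Szegő, 1959), and Lemma D.2 is Markov's comparison argument. Passing from a Lipschitz perturbation to a bound on solutions is standard (Bonnans and Shapiro, 2000). So are the indistinguishable functions in Theorem 3.3 (Traub et al., 1988) and the lattice argument in Step 1 of Theorem 4.1 (Cassels, 1959).

### 1.2 Organization of this paper

Section 2 defines the two utility sets and lists the assumptions. Section 3 treats moments. Section 4 treats standard gambles and compares the methods, and Section 5 concludes. The appendices contain the Fourier analysis behind Theorem 3.2.

## 2 Utility Sets: Assumptions and Properties

We scale the outcome interval to $\Theta=[-1,1]$ and write $\|\cdot\|$ for the maximum norm. Given bounds $0\le g_1<g_2$, let $\mathfrak U_0$ be the set of absolutely continuous functions with

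$$u(-1)=0,\qquad u(1)=1,\qquad g_1\le u'\le g_2\ \text{ a.e.}$$

The true utility is $u_0\in\mathfrak U_0$. Its distances from the edges of the band are

$$a:=g_2-u_0',\qquad b:=u_0'-g_1 .$$

We compare the sets

$$\mathfrak U^{\rm M}_m:=\Big\{u\in\mathfrak U_0\ \Big|\ \int t^i\,du=\int t^i\,du_0,\ i=1,\dots,m\Big\},$$

$$\mathfrak U^{\rm G}_m:=\{u\in\mathfrak U_0\mid u(t_i)=u_0(t_i),\ i=1,\dots,m\}.$$

Each is obtained by asking for the expected utilities of $m$ lotteries. For $\mathfrak U^{\rm M}_m$ the lotteries have densities proportional to $(1+t)^{i-1}$, as integration by parts shows. For $\mathfrak U^{\rm G}_m$ they are the sure outcomes $t_i$. We write $\Gamma=\{-1=t_0<t_1<\dots<t_{m+1}=1\}$. Unless stated otherwise, these nodes are equally spaced.

### 2.1 Cost of Ambiguity and Regret

The scenarios have probabilities $p_1,\dots,p_K>0$. We identify a decision with its outcome vector $y$, which ranges over a compact set $\mathcal Y\subseteq\Theta^K$. For either utility set $\mathfrak U_m$, define

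$$U(y):=\sum_kp_ku_0(y_k),\qquad P_m(y):=U(y)-\min_{u\in\mathfrak U_m}\sum_kp_ku(y_k)\ \ge0 .$$

We call $P_m$ the penalty. Let $y^*$ maximize $U$ on $\mathcal Y$. The *regret* of $y$ is $R(y):=U(y^*)-U(y)$.

A robust solution $\hat y_m$ is any solution of (RVM), that is, any minimizer of $R+P_m$ on $\mathcal Y$. The *cost of ambiguity* is the difference between $U(y^*)$ and the optimal value of (RVM):

$$\mathcal C_m=\min_{y\in\mathcal Y}\{R(y)+P_m(y)\}=R(\hat y_m)+P_m(\hat y_m).\tag{2.1}$$

Call $y$ *$\delta$-separated* if $|y_k|\le1-\delta$ and $|y_k-y_l|\ge\delta$ for all $k\ne l$. Each result below specifies which of the following assumptions it uses.

**(A1).** The functions $u_0',a,b$ are $L$-Lipschitz and take values in $[1/L,L]$, for some $L\ge1$.

**(A2).** $R(y)\ge\mu\|y-y^*\|^2$ on $\mathcal Y$, for some $\mu>0$.

**(A3).** The vector $y^*$ is $\delta$-separated, for some $\delta>0$.

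**(A4).** $u_0''\le-\nu$ a.e., for some $\nu>0$.

Assumption (A1) allows S-shaped utilities. If $\mathcal Y$ is convex, (A4) implies (A2). Assumption (A4) concerns only the true utility, and is never imposed on the members of $\mathfrak U_m$.

The symbols $C,c$ denote positive constants independent of $m$. Unless stated otherwise, these constants and the meaning of "large $m$" depend only on $K$ and on the constants in the assumptions used.

### 2.2 Properties of the Penalty

**Proposition 2.1** *Suppose (A1) holds. For gambles with arbitrary nodes, $P_m(y)=\sum_kp_kD(y_k)$, where*

$$D(t):=\min\Big\{\int_{t_i}^tb,\ \int_t^{t_{i+1}}a\Big\},\qquad t\in[t_i,t_{i+1}].$$

*Consequently,*

$$L^{-1}(\min_kp_k)\operatorname{dist}(y,\Gamma^K)\le P_m(y)\le L\operatorname{dist}(y,\Gamma^K).\tag{2.2}$$

*Proof:* If $u\in\mathfrak U^{\rm G}_m$, then $u-u_0$ vanishes on $\Gamma$ and has derivative in $[-b,a]$. Hence $u\ge u_0-D$. The function $u_0-D$ itself belongs to $\mathfrak U^{\rm G}_m$. Finally, (A1) gives $L^{-1}\operatorname{dist}(t,\Gamma)\le D(t)\le L\operatorname{dist}(t,\Gamma)$. $\square$

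For moments, let $\mathcal P_m$ denote the polynomials of degree at most $m$, and put $w_f(t):=\int_{-1}^tf$. Writing $f=u'-u_0'$ gives

$$P_m(y)=\max\Big\{-\sum_kp_kw_f(y_k)\ \Big|\ -b\le f\le a,\ f\perp\mathcal P_m\Big\},\tag{2.3}$$

where orthogonality is in $L^2(\Theta)$. The following classical estimate is proved in Appendix B.

**Lemma 2.2** *If $f$ is bounded and $f\perp\mathcal P_m$, then $\|w_f\|_\infty\le C\|f\|_\infty/(m+2)$, with an absolute constant $C$.*

Under (A1), both methods therefore satisfy $P_m\le C/m$ on $\Theta^K$.

## 3 Rate of Convergence under Moment Assessments

In this section $\mathfrak U_m=\mathfrak U^{\rm M}_m$, except in Theorem 3.3. Let

$$\sigma(t):=\pi\sqrt{1-t^2}\ \frac{a(t)b(t)}{a(t)+b(t)} .$$

**Theorem 3.1** *Suppose (A1)–(A3) hold. For large $m$, every robust solution satisfies*

$$\|\hat y_m-y^*\|\le\frac Cm,\qquad R(\hat y_m)\le\frac C{m^2}.$$

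*Moreover,*

$$\mathcal C_m=\frac1m\sum_kp_k\,\sigma(y_k^*)+O\Big(\frac{\log m}{m^2}\Big).$$

For example, the band $\frac12u_0'\le u'\le2u_0'$ gives $\sigma(t)=\frac\pi3u_0'(t)\sqrt{1-t^2}$.

The proof rests on the following description of the penalty, which is established in Appendices B–D.

**Theorem 3.2** *Suppose (A1) holds, and let $\delta>0$. For large $m$ there is a function $\sigma_m$ on $[-1+\delta,1-\delta]$, with Lipschitz constant at most $C/m$, such that $|\sigma_m-\sigma/m|\le Cm^{-2}\log m$ and*

$$\Big|P_m(y)-\sum_kp_k\sigma_m(y_k)\Big|\le\frac C{m^2}\qquad\text{for every $\delta$-separated }y.$$

*Proof:* (Theorem 3.1) Put $\Delta=\|\hat y_m-y^*\|$. By (A2) and (2.1),

$$\mu\Delta^2\le R(\hat y_m)\le P_m(y^*)-P_m(\hat y_m).\tag{3.1}$$

The right side is at most $C/m$, so $\hat y_m$ is $\delta/2$-separated for large $m$. Theorem 3.2, applied with $\delta/2$, now bounds the right side by $C\Delta/m+C/m^2$. It follows that $\Delta\le C/m$, and then $R(\hat y_m)\le C/m^2$. Substituting in (2.1) and using Theorem 3.2 again gives the formula for $\mathcal C_m$. $\square$

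### 3.1 Optimality of the Rate

Model (RVM) is not told that $u_0$ is smooth or concave. The next theorem shows that this knowledge would not improve the worst-case order.

Consider a deterministic *procedure* that asks for the expected utilities of $m$ lotteries on $\Theta$. Each lottery may depend on the earlier answers, but not on $\mathcal Y$. The procedure is then shown $\mathcal Y$ and selects one of its points by any rule.

**Theorem 3.3** *Let $K=2$ and $p_1=p_2=1/2$. Fix a band and a utility $\bar u$ satisfying (A1) and (A4) with constants $L,\nu$. For large $m$, every procedure has regret at least $c/m^2$ on some instance with the following properties: $u_0$ satisfies (A1) and (A4) with constants $2L,\nu/2$, and $\mathcal Y$ is a segment of $1/8$-separated points.*

Theorem 3.1 applies to all these instances with a common constant.

*Proof:* Let $\vartheta_1,\dots,\vartheta_m$ be the lotteries asked when the answers come from $\bar u$. Divide $[-1/2,-1/4]$ into $m+1$ intervals of equal length $\eta$, with left ends $z_j$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$. By a dimension count, there is a function

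$$w(t)=\sum_{j=1}^{m+1}\lambda_j\eta^2\psi\big((t-z_j)/\eta\big),\qquad\max_j|\lambda_j|=\epsilon,$$

with $\mathbb E[w(\vartheta_i)]=0$ for all $i$. For a small $\epsilon$ independent of $m$, both utilities $u_\pm=\bar u\pm w$ satisfy the stated assumptions. Both produce the same questions and answers as $\bar u$.

Choose $s_1\in[-1/2,-1/4]$ with $w'(s_1)\ge c/m$, and let $s_2=1/2$. Let $\mathcal Y$ consist of the points

$$y(x)=\big(s_1+x/\bar u'(s_1),\ s_2-x/\bar u'(s_2)\big),\qquad|x|\le1/(8L).$$

The expected utilities $U_\pm(x)$ are concave, have bounded second derivatives, and satisfy $\pm U_\pm'(0)\ge c/m$. Thus $\max U_\pm\ge U_\pm(0)+c/m^2$.

The procedure selects the same $x$ for both utilities. If $x\le0$, then $U_+(x)\le U_+(0)$. If $x\ge0$, then $U_-(x)\le U_-(0)$. In either case one of the two regrets is at least $c/m^2$. $\square$

### 3.2 Tied Outcomes

When outcomes coincide, spreading them reduces the penalty. The robust DM may then accept an unfair gamble.

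**Proposition 3.4** *Suppose (A1) and (A4) hold. There are a number $K$ of equally likely scenarios and a segment $\mathcal Y$, both independent of $m$, such that $y^*=0$ and $R(\hat y_m)\ge c/m$ for all large $m$.*

*Proof:* For $0<\lambda<1$, let $\mathcal Y$ consist of the points

$$y_k(x)=x\Big(\frac{2k-1}K-1-\lambda\Big),\qquad0\le x\le\tfrac12 .$$

The mean outcome is $-\lambda x$. Jensen's inequality and (A1) give $y^*=0$ and

$$\lambda x/L\le R(y(x))\le L\lambda x+2Lx^2 .$$

Theorem 3.2 for a single scenario gives $P_m(0)\ge c_0/m$, with $c_0$ independent of $K$.

If $f$ is feasible in (2.3), then $w_f\perp\mathcal P_{m-1}$. Two applications of Lemma 2.2 show that the integral of $w_f$ over any interval is $O(m^{-2})$. The $y_k(x)$ are the midpoints of $K$ equal cells of an interval of length $2x$. Therefore $P_m(y(x))\le C/(m^2x)+Lx/K$, with $C$ independent of $K$. At $x=s/m$ we obtain

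$$(R+P_m)(y(x))\le\frac1m\Big(\frac Cs+\frac{Ls}K+L\lambda s\Big)+\frac{2Ls^2}{m^2}.$$

Choose $s$ large, then $K$ large, then $\lambda$ small, so that this is at most $c_0/(2m)$ for large $m$.

The function $(R+P_m)(y(x))$ is Lipschitz in $x$, uniformly in $m$, and is at least $c_0/m$ at $x=0$. Its minimizers therefore satisfy $x\ge c/m$, and the lower bound on $R$ completes the proof. $\square$

## 4 Portfolio Optimization with Standard Gambles

Consider $J$ assets, whose net returns in the $K$ scenarios are the columns $\Xi_j$ of a matrix $\Xi\in(-1,1)^{K\times J}$. Portfolios $x$ range over the unit simplex, so $\mathcal Y$ is the convex hull of the columns.

To describe a typical market, we draw $\Xi$ from an arbitrary probability density. The utility, the band and the scenario probabilities are fixed. Let $\mathcal E_n$ be the event that the true optimal portfolio holds exactly $n+1$ assets. Lemma 4.2 shows that this portfolio is almost surely unique and that $n\le K-1$.

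**Theorem 4.1** *Suppose (A1) and (A4) hold, and $\mathfrak U_m=\mathfrak U^{\rm G}_m$ with equally spaced nodes. Let $1\le n\le K-1$ satisfy $\Pr(\mathcal E_n)>0$, and put*

$$\gamma:=\frac{2K}{2K-n}.$$

*For every $\epsilon>0$ there are $M$ and $m_0$, depending on $\epsilon$ and on the model, with the following property. For each $m\ge m_0$, with probability at least $1-\epsilon$ given $\mathcal E_n$, every robust solution satisfies*

$$M^{-1}m^{-\gamma}\le R(\hat y_m)\le\mathcal C_m\le Mm^{-\gamma}.$$

With $22$ scenarios, for instance, $\gamma=44/43$ for a portfolio of two assets and $\gamma=44/37$ for a portfolio of eight.

We first introduce coordinates. Fix a set $I$ of $n+1$ assets, with $1\le n\le K-1$. Put $d=K-n$ and write $y=(y',y'')\in\mathbb R^n\times\mathbb R^d$. Almost surely, the affine hull of the columns in $I$ has the form

$$\mathcal L=\{y\mid y''=r+By'\}.$$

The pair $(r,B)$ has a density. Indeed, given the first $n$ rows of these columns, it is an invertible linear function of the remaining rows.

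If the optimal portfolio has support $I$, then $\nabla U(y^*)$ is orthogonal to the directions of $\mathcal L$. Thus $y=y^*$ satisfies

$$p_iu_0'(y_i)+\sum_{k=1}^dp_{n+k}u_0'(y_{n+k})B_{ki}=0\quad(i=1,\dots,n),\qquad r=y''-By'.\tag{4.1}$$

Let $B^-$ denote the first $d-1$ rows of $B$. Equations (4.1) determine $r$ and the last row of $B$ from $(y,B^-)$. We write

$$(r,B)=\Phi(y,B^-),\qquad B=B(y,B^-).$$

By (A1), $\Phi$ is Lipschitz on bounded sets. Its domain and range both have dimension $d(n+1)$. On bounded sets it therefore increases Lebesgue measure by at most a constant factor.

**Lemma 4.2** *Suppose (A1) and (A4) hold. Almost surely the true optimal portfolio is unique, and it holds at most $K$ assets, whose columns are affinely independent. Moreover, there are $\mu,\delta>0$, depending on $\Xi$, such that (A2) and (A3) hold and*

$$R(y)\ge\mu\operatorname{dist}(y,\mathcal L),\qquad y\in\mathcal Y,\tag{4.2}$$

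*where $\mathcal L$ is the affine hull of those columns.*

*Proof:* Strong concavity gives (A2) and the uniqueness of $y^*$. Almost surely, any $K+1$ or fewer columns are affinely independent.

For each set $I$, let $y^I$ maximize $U$ over the convex hull of the columns in $I$. This point depends only on those columns, and $\nabla U(y^I)\ne0$. Hence, almost surely,

$$\nabla U(y^I)^T(\Xi_j-y^I)\ne0\qquad\text{for all $I$ and all }j\notin I.$$

Now let $I$ be the support of an optimal portfolio, so that $y^I=y^*$. Optimality gives $\nabla U(y^*)^T(\Xi_j-y^*)\le0$, with equality for $j\in I$. The inequality is therefore strict for $j\notin I$. The columns in $I$ lie in a hyperplane, so $|I|\le K$, and the optimal portfolio is unique.

By concavity, $R(\Xi x)$ is at least a positive multiple of $\sum_{j\notin I}x_j$. Since $\operatorname{dist}(\Xi x,\mathcal L)\le2\sum_{j\notin I}x_j$, we obtain (4.2).

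It remains to exclude ties, because $y^*\in(-1,1)^K$. This is immediate when $|I|=1$. Otherwise a tie places $(r,B)$ in the image under $\Phi$ of the null set $\bigcup_{k\ne l}\{y_k=y_l\}$. That image is also null. $\square$

*Proof:* (Theorem 4.1) There are finitely many supports, so we fix one, $I$. After discarding an event of arbitrarily small probability, we may assume the following for a fixed integer $Q$:

- the entries of $B$ are bounded by $Q$, and Lemma 4.2 holds with $\mu,\delta\ge1/Q$;
- $\mathcal Y$ contains every point of $\mathcal L$ within distance $1/Q$ of $y^*$.

Constants may now depend on $Q$ and $p$. Let $\eta=2/(m+1)$ be the mesh, and put $\Delta=\eta^{K/(2K-n)}$. Then

$$\Delta^{n+2d}=\eta^K,\qquad\Delta^2\le\eta\le\Delta,\qquad\Delta^2\asymp m^{-\gamma}.$$

*Step 1: the upper bound.* Consider the lattice

$$\Lambda_B:=\Big\{\Big(\frac{\eta j'}{\Delta},\ \frac{\eta(j''-Bj')}{\Delta^2}\Big)\ \Big|\ j\in\mathbb Z^K\Big\}.$$

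It has determinant one. Let $0<\zeta<1$. A nonzero lattice vector of norm at most $\zeta$ must have $j'\ne0$, because $\eta\ge\Delta^2$. There are at most $(3\zeta\Delta/\eta)^n$ possibilities for this $j'$.

If $B$ is uniform on $[-Q,Q]^{d\times n}$, then $Bj'$ is uniform modulo $\mathbb Z^d$. The fraction of this cube for which such a short vector exists is therefore at most

$$(3\zeta\Delta/\eta)^n(2\zeta\Delta^2/\eta)^d\le(3\zeta)^K.$$

Since $B$ has a density, we can choose $\zeta$, independently of $m$, so that this event has arbitrarily small probability. We discard it.

By Theorem A.1, every translate of $\Lambda_B$ now contains a point of norm at most $M_1:=K\zeta^{1-K}$. Hence there is $g\in(-1+\eta\mathbb Z)^K$ with

$$\|g'-(y^*)'\|\le M_1\Delta,\qquad\|g''-r-Bg'\|\le M_1\Delta^2 .$$

Let $\bar y=(g',r+Bg')\in\mathcal L$. Then $\|\bar y-y^*\|\le CM_1\Delta$. For large $m$ it follows that $\bar y\in\mathcal Y$ and $g\in\Gamma^K$.

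Since $\nabla U(y^*)^T(\bar y-y^*)=0$, we have $R(\bar y)\le CM_1^2\Delta^2$. By (2.2), $P_m(\bar y)\le LM_1\Delta^2$. Thus (2.1) gives

$$R(\hat y_m)+P_m(\hat y_m)=\mathcal C_m\le M_2\Delta^2.\tag{4.3}$$

*Step 2: the lower bound.* Let $0<\epsilon_1<1$, and suppose some robust solution has $R(\hat y_m)\le\epsilon_1^2\Delta^2$. By (A2), (4.2), (4.3) and (2.2),

$$\|\hat y_m-y^*\|\le C\epsilon_1\Delta,\qquad\operatorname{dist}(\hat y_m,\mathcal L)\le C\Delta^2,\qquad\operatorname{dist}(\hat y_m,\Gamma^K)\le CM_2\Delta^2 .$$

For $m$ large in terms of $\epsilon_1$, some $g\in\Gamma^K$ therefore satisfies

$$\|g-y^*\|\le C\epsilon_1\Delta,\qquad\|(g-y^*)''-B(g-y^*)'\|\le M_3\Delta^2 .$$

The matrices $B=B(y^*,B^-)$ and $B(g,B^-)$ differ by $O(\Delta)$. Hence

$$\|(g-y^*)'\|\le C\epsilon_1\Delta,\qquad\|(g-y^*)''-B(g,B^-)(g-y^*)'\|\le M_4\Delta^2,$$

where $M_4$ does not depend on $\epsilon_1$ or $m$.

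For fixed $g$ and $B^-$, these inequalities confine $y^*$ to a parallelepiped of volume at most $C\epsilon_1^nM_4^d\Delta^{n+2d}$. There are $(m+2)^K\le C\eta^{-K}$ choices of $g$. Integrating over $B^-$, we find that $(y^*,B^-)$ lies in a set of measure at most $C\epsilon_1^nM_4^d$.

Applying $\Phi$, the same is true of $(r,B)$. Since $(r,B)$ has a density and $n\ge1$, the probability of this event tends to zero with $\epsilon_1$, uniformly over such $m$. $\square$

### 4.1 Comparison of the Assessment Methods

Superscripts G and M indicate the utility set used.

**Corollary 4.3** *Under the assumptions of Theorem 4.1, and in probability given $\mathcal E_n$,*

$$\frac{\mathcal C^{\rm G}_m}{\mathcal C^{\rm M}_m}\asymp m^{-n/(2K-n)},\qquad\frac{R(\hat y^{\rm M}_m)}{R(\hat y^{\rm G}_m)}=O\big(m^{-2(K-n)/(2K-n)}\big).$$

*In particular, both ratios tend to zero.*

*Proof:* By Lemma 4.2, Theorem 3.1 applies to almost every market. Combine it with Theorem 4.1. $\square$

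Equally spaced gambles always have regret at most $L/(m+1)$, by (2.2). Moving the nodes cannot improve this worst-case order.

**Proposition 4.4** *Suppose (A1) holds, $K=2$ and $p_1=p_2=1/2$. For large $m$ and any $m$ nodes, there is a segment $\mathcal Y$ on which the robust solution for $\mathfrak U^{\rm G}_m$ has regret at least $c/m$. This segment satisfies (A2) with $\mu=1$ and (A3) with $\delta=1/(10L^2)$.*

*Proof:* The function $D$ of Proposition 2.1 vanishes at $\pm1$ and has derivative $b$ or $-a$. The set where it increases and the set where it decreases thus each have measure at least $1/L^2=10\delta$. Each is a union of $m+1$ intervals.

We can therefore find intervals $I_+,I_-\subset[-1+\delta,1-\delta]$ of length $\delta/(m+2)$, at distance at least $\delta$ from each other, such that $D$ increases on $I_+$ and decreases on $I_-$. Let $s_1$ be the right end of $I_+$ and $s_2$ the left end of $I_-$. With $\lambda=L^{-2}$, let $\mathcal Y$ consist of the points

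$$y(x)=\Big(s_1-\frac{(1+\lambda)x}{u_0'(s_1)},\ s_2+\frac x{u_0'(s_2)}\Big),\qquad0\le x\le\bar x:=\frac{\delta}{2L(m+2)} .$$

These points lie in $I_+\times I_-$. Along the segment,

$$dU/dx=-\lambda/2+O(1/m),\qquad dP_m/dx\le-\lambda .$$

For large $m$ it follows that $y^*=y(0)$ and $\hat y_m=y(\bar x)$. Also $R(y(x))\ge\lambda x/4\ge\|y(x)-y^*\|^2$. $\square$

**Remark 4.5** The slow rates come from using gambles with a *general* utility set. Suppose $u_0$ is concave and $\mathfrak U^{\rm G}_m$ is restricted to concave functions. For large $m$ and equally spaced nodes, its least element is the piecewise linear interpolant of $u_0$. The penalty, and hence the regret, is then $O(m^{-2})$. Theorem 3.1 achieves this order of regret without any shape restriction.

## 5 Concluding Remarks

The cost of ambiguity records the size of the penalty at the robust solution. The regret depends on how the penalty varies between decisions. Under our assumptions, moments give a penalty that varies slowly enough to attain the optimal regret order $m^{-2}$. Equally spaced gambles draw the portfolio toward the assessment grid, and in the random markets of Section 4 the two criteria rank the methods in opposite orders.

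The results are asymptotic in $m$ for a fixed number of scenarios, and they assume exact answers. We have not determined how interval-valued or noisy answers change the comparison. The typical regret for unequally spaced gambles also remains open.

## A Known Result Used in the Paper

**Theorem A.1** (Minkowski's second theorem; Cassels, 1959, Chapter VIII) *The successive minima $\lambda_1\le\dots\le\lambda_K$, in the maximum norm, of a lattice of determinant one in $\mathbb R^K$ satisfy $\lambda_1\cdots\lambda_K\le1$.*

Round the coordinates of a point with respect to independent lattice vectors attaining these minima. This shows that the point lies within $\frac12\sum_i\lambda_i\le K\lambda_1^{1-K}$ of the lattice.

## B Three Kernels and Proof of Lemma 2.2

Put $N=m+2$. For an integrable function $k$ on $\mathbb R$, write $\hat k(\omega)=\int k(s)e^{-i\omega s}ds$ and $k_N(s)=Nk(Ns)$. Convolution with $k_N$ multiplies $e^{i\omega\theta}$ by $\hat k(\omega/N)$.

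Fix a real even Schwartz function $v$ with $\hat v=1$ on $[-1,1]$ and $\hat v=0$ outside $(-3/2,3/2)$. Define $\kappa$ and $\rho$ by

$$\kappa(s)=\mathbf 1\{s>0\}-\int_{-\infty}^{s/3}v,\qquad\hat\rho(\omega)=|\omega|\hat v(\omega).$$

The kernel $\kappa$ is bounded and rapidly decreasing, and $\hat\kappa(\omega)=1/(i\omega)$ for $|\omega|\ge1/2$. Thus, if a bounded periodic function $G$ has no frequencies in $(-N/2,N/2)$, its primitive of mean zero is $N^{-1}\kappa_N*G$. The kernel $\rho$ satisfies $\int\rho=0$ and $|\rho(s)|\le C/(1+s^2)$.

*Proof:* (Lemma 2.2) Let $f^\circ$ be the odd $2\pi$-periodic function equal to $f(\cos\theta)$ on $(0,\pi)$. The functions $\sin j\theta/\sin\theta$, $1\le j<N$, span $\mathcal P_m$ in the variable $\cos\theta$. Hence

$$f\perp\mathcal P_m\iff f^\circ\text{ has no frequencies in }(-N,N).\tag{B.1}$$

In that case $G(\theta)=f^\circ(\theta)\sin\theta$ is even and has no frequencies in $(-N+1,N-1)$. Its primitive of mean zero is $\int_0^\theta G$. Therefore

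$$-w_f(\cos\theta)=\int_0^\theta G=N^{-1}(\kappa_N*G)(\theta),\qquad0\le\theta\le\pi,\tag{B.2}$$

and the lemma follows. $\square$

For an even periodic Lipschitz function $\ell=\sum_{j\ge0}c_j\cos j\theta$, define the smoothed conjugate function

$$H_N\ell(\theta):=\sum_{j\ge1}\hat v(j/N)\,c_j\sin j\theta .$$

Then $(H_N\ell)'=N\rho_N*\ell$. Using $\int\rho=0$, we obtain

$$|(H_N\ell)'|\le C\operatorname{Lip}(\ell)\int\frac{N^2\min(|s|,\pi)}{1+N^2s^2}\,ds\le C\operatorname{Lip}(\ell)\log N.\tag{B.3}$$

Differentiating the convolution gives

$$|(H_N\ell)''|\le C\operatorname{Lip}(\ell)\,N.\tag{B.4}$$

If $\ell$ vanishes within distance $\delta/2$ of $\theta$, the decay of $\rho$ gives

$$|(H_N\ell)'(\theta)|\le C\|\ell\|_\infty/\delta.\tag{B.5}$$

## C Construction of Nearly Extremal Utilities

For $\alpha,\beta>0$, put $\tau=\pi\beta/(\alpha+\beta)$. Define the $2\pi$-periodic square wave

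$$S(\alpha,\beta;s):=\begin{cases}\alpha&\text{if }\operatorname{dist}(s-\pi/2,\,2\pi\mathbb Z)<\tau,\\-\beta&\text{otherwise.}\end{cases}$$

It has mean zero, and $S(\beta,\alpha;-s)=-S(\alpha,\beta;s)$ away from its jumps. Its first harmonic is $A(\alpha,\beta)\sin s$, where

$$A(\alpha,\beta)=\frac2\pi(\alpha+\beta)\sin\tau .$$

The function $A$ is positive, symmetric and homogeneous of degree one. The primitive $T(\alpha,\beta;\cdot)$ of $S$ with mean zero vanishes at $\pi/2$, so

$$T(\alpha,\beta;\pi/2+\tau)=\alpha\tau=\frac{\pi\alpha\beta}{\alpha+\beta}.\tag{C.1}$$

The next lemma makes a square wave of variable height orthogonal to $\mathcal P_m$ with only a small correction.

**Lemma C.1** *Let $\alpha,\beta:\Theta\to[1/L_1,L_1]$ be $L_1$-Lipschitz, with $\alpha=\beta$ at both endpoints. Evaluating $\alpha$ and $\beta$ at $\cos\theta$, define*

$$\ell:=\log A(\alpha,\beta),\qquad\phi(\theta):=N\theta+H_N\ell(\theta),\qquad F(\theta):=S(\alpha,\beta;\phi(\theta))\quad(0<\theta<\pi).$$

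*For large $N$, the function $F$ changes sign exactly $m+1$ times. Moreover, there is $f\perp\mathcal P_m$ such that, on $(0,\pi)$,*

$$|f(\cos\theta)-F(\theta)|\le\frac CN,\qquad-w_f(\cos\theta)=\frac{\sin\theta}{\phi'(\theta)}\,T(\alpha,\beta;\phi(\theta))+O(N^{-2}).\tag{C.2}$$

*All constants depend only on $L_1$.*

*Proof:* By (B.3) and (B.4), we have $3N/4\le\phi'\le2N$ and $|\phi''|\le CN$ for large $N$.

*Step 1: sign changes.* The functions $\phi-\pi/2\pm\tau$ are strictly increasing. They map $(0,\pi)$ onto $(0,N\pi)$ and $(-\pi,(N-1)\pi)$, respectively. The function $F$ changes sign exactly when one of them crosses $2\pi\mathbb Z$, and they never do so simultaneously. There are $N-1=m+1$ crossings in total.

*Step 2: comparison with a periodic wave.* Regard $\alpha,\beta$ as functions of $\theta\in[0,\pi]$. Extend them by $\alpha(-\theta)=\beta(\theta)$ and $\beta(-\theta)=\alpha(\theta)$, and then periodically. The endpoint condition makes these extensions Lipschitz. The formula $F=S(\alpha,\beta;\phi)$ now defines an odd periodic function, and $\ell=\log A(\alpha,\beta)$ still holds.

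Fix $\theta_0$. Let $\phi^0$ be the tangent line of $\phi$ at $\theta_0$, and put

$$F^0(\theta):=S\big(\alpha(\theta_0),\beta(\theta_0);\phi^0(\theta)\big).$$

We claim that, for $k=v$ and for $k=\kappa$,

$$\int|k_N(\theta_0-\theta)|\,|F(\theta)-F^0(\theta)|\,d\theta\le C/N.\tag{C.3}$$

Consider the interval $j/N\le\theta-\theta_0\le(j+1)/N$, where $j\in\mathbb Z$. On it, $\alpha,\beta,\tau$ differ from their values at $\theta_0$ by at most $\epsilon_j:=C(1+j^2)/N$. The difference $\phi-\phi^0$ obeys the same bound.

Hence $|F-F^0|\le\epsilon_j$, except where $\phi^0$ is within $2\epsilon_j$ of a jump of the wave defining $F^0$. Since the slope of $\phi^0$ is comparable to $N$, this exceptional set has measure at most $C\epsilon_j/N$. The integral of $|F-F^0|$ over the interval is thus at most $C\epsilon_j/N$. On the same interval $|k_N|\le CN(1+|j|)^{-4}$. Summing over $j$ proves (C.3).

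*Step 3: removal of the low frequencies.* Let $\ell_N=v_N*\ell$, so that $|\ell_N-\ell|\le C/N$. The function $\ell_N+iH_N\ell$ is a polynomial in $e^{i\theta}$ with real coefficients. Therefore

$$F_1:=e^{\ell_N}\sin\phi=\operatorname{Im}\big(e^{iN\theta}\exp(\ell_N+iH_N\ell)\big)$$

is odd and has no frequencies in $(-N,N)$. Put $E:=v_N*(F-F_1)$. Then $F-E$ is also odd and has no frequencies in $(-N,N)$. By (B.1), the function defined by $f(\cos\theta):=F(\theta)-E(\theta)$ is orthogonal to $\mathcal P_m$.

To bound $E(\theta_0)$, let $F_1^0=e^{\ell(\theta_0)}\sin\phi^0$. This is the first harmonic of $F^0$. All frequencies of $F^0-F_1^0$ therefore have modulus at least $2\phi'(\theta_0)\ge3N/2$, and so $v_N*(F^0-F_1^0)=0$. Furthermore,

$$|F_1-F_1^0|(\theta_0+s)\le C(N^{-1}+|s|+Ns^2).$$

Together with (C.3), this gives $|E(\theta_0)|\le C/N$, which is the first part of (C.2).

*Step 4: the primitive.* Apply (B.2) with $G=(F-E)\sin\theta$. By (C.3), the bound on $E$, and $|\sin\theta-\sin\theta_0|\le|\theta-\theta_0|$,

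$$-w_f(\cos\theta_0)=\sin\theta_0\cdot N^{-1}(\kappa_N*F^0)(\theta_0)+O(N^{-2}).$$

The wave $F^0$ has no frequencies in $(-3N/4,3N/4)$. Hence $N^{-1}\kappa_N*F^0$ is its primitive of mean zero, namely $T(\alpha(\theta_0),\beta(\theta_0);\phi^0)/\phi'(\theta_0)$. This proves the second part of (C.2). $\square$

## D Proof of Theorem 3.2

We place the troughs of $w_f$ at the outcomes $y_k$ by changing the height of the wave *away* from those outcomes. For a polynomial $\Psi$ with $\Psi(\cos\theta)=\sum c_j\cos j\theta$, write $\tilde\Psi(\theta)=\sum c_j\sin j\theta$.

**Lemma D.1** *Let $y$ be $\delta$-separated, let $\theta_k=\arccos y_k$, and let $\omega_1,\dots,\omega_K\in\mathbb R$. There is a polynomial $\Psi$, nonnegative on $\Theta$, such that*

$$\Psi(y_k)=0,\qquad\tilde\Psi(\theta_k)\equiv\omega_k\pmod{2\pi},\qquad k=1,\dots,K.$$

*Its degree is less than $4K$, and its coefficients are bounded in terms of $K$ and $\delta$ only.*

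*Proof:* We use the classical identity

$$\tilde\Psi(\theta)=\frac{\sin\theta}\pi\int_{-1}^1\frac{\Psi(t)-\Psi(\cos\theta)}{t-\cos\theta}\,\frac{dt}{\sqrt{1-t^2}}.$$

Let $q(t)=\prod_k(t-y_k)$ and $e_k(t)=\sin\theta_k\,q(t)^2/(t-y_k)$. For $\Psi=q^2h$, with $h$ a polynomial, the identity gives $\tilde\Psi(\theta_k)=\langle h,e_k\rangle$. Here the inner product is taken with respect to $dt/(\pi\sqrt{1-t^2})$.

The $e_k$ are linearly independent. By compactness, their Gram matrix has a uniformly bounded inverse over all $\delta$-separated $y$. Hence there is $M=M(K,\delta)$ such that every vector in $[0,2\pi]^K$ equals $(\langle h_1,e_k\rangle)_k$ for some $h_1\in\operatorname{span}\{e_k\}$ with $\|h_1\|_\infty\le M$.

Choose $h_1$ with $\langle h_1,e_k\rangle\equiv\omega_k-\langle M,e_k\rangle\pmod{2\pi}$, and take $h=M+h_1$. $\square$

**Lemma D.2** *Let $m\ge1$ and $-1=z_0<z_1<\dots<z_{m+2}=1$. Suppose $f\perp\mathcal P_m$, and $f$ does not take both signs on any interval $(z_j,z_{j+1})$. If $1\le i\le m+1$, $f\le0$ on $(z_{i-1},z_i)$, and $f\ge0$ on $(z_i,z_{i+1})$, then $w_f(z_i)\le0$.*

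*Proof:* The function $w_f$ vanishes at $\pm1$ and is orthogonal to $\mathcal P_{m-1}$. Unless it is identically zero, it therefore changes sign at least $m$ times. It is monotone on each $[z_j,z_{j+1}]$, so the $m+1$ numbers $w_f(z_1),\dots,w_f(z_{m+1})$ must be nonzero and alternate in sign. Since $w_f(z_i)$ does not exceed its neighbors, it is negative. $\square$

*Proof:* (Theorem 3.2) Let $\ell_0(\theta)=\log A(a(\cos\theta),b(\cos\theta))$, and define

$$\sigma_m(t):=\frac{\sigma(t)}{N+(H_N\ell_0)'(\arccos t)} .$$

By (B.3), $|\sigma_m-\sigma/m|\le Cm^{-2}\log m$. By (B.4), $\sigma_m$ has Lipschitz constant at most $C/m$ on $[-1+\delta,1-\delta]$.

Fix a $\delta$-separated $y$ and a sign $\epsilon\in\{-1,1\}$. Fix also a Lipschitz cutoff $\chi:\Theta\to[0,1]$ that vanishes for $|t|\le1-\delta/2$ and equals one at $\pm1$. Put

$$\alpha_1=(1-\chi)a+\chi L^{\epsilon},\qquad\beta_1=(1-\chi)b+\chi L^{\epsilon},\qquad\alpha=\alpha_1e^{\epsilon\Psi},\qquad\beta=\beta_1e^{\epsilon\Psi},$$

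where $\Psi$ will be supplied by Lemma D.1. Then $\alpha=a$ and $\beta=b$ at every $y_k$. If $\epsilon=-1$, then $\alpha\le a$ and $\beta\le b$ on $\Theta$. If $\epsilon=1$, the reverse inequalities hold.

Lemma C.1 applies with $L_1$ depending only on $L,K,\delta$. Let $\ell_1=\log A(\alpha_1,\beta_1)$, evaluated at $\cos\theta$. Since $A$ is homogeneous, for $N\ge4K$ the phase is

$$\phi=N\theta+H_N\ell_1+\epsilon\tilde\Psi .$$

Choose $\Psi$ so that

$$\phi(\theta_k)\equiv\frac\pi2+\frac{\pi b(y_k)}{a(y_k)+b(y_k)}\pmod{2\pi},\qquad k=1,\dots,K.\tag{D.1}$$

The difference $\ell_1-\ell_0$ vanishes within $\delta/2$ of each $\theta_k$, and $\tilde\Psi'$ is bounded. Thus (B.5) gives $\phi'(\theta_k)=N+(H_N\ell_0)'(\theta_k)+O(1)$. By (C.1), (C.2) and (D.1), the function $f$ of Lemma C.1 satisfies

$$-w_f(y_k)=\sigma_m(y_k)+O(m^{-2}),\qquad k=1,\dots,K.\tag{D.2}$$

Multiplying $f$ by a factor $1+O(1/m)$ preserves (D.2).

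*Lower bound.* Take $\epsilon=-1$. By (C.2), $-b-C/N\le f\le a+C/N$. Since $a,b\ge1/L$, the function $f/(1+CL/N)$ is feasible in (2.3). Hence

$$P_m(y)\ge\sum_kp_k\sigma_m(y_k)-C/m^2 .$$

*Upper bound.* Take $\epsilon=1$, and put $\bar f=f/(1-CL/N)$. By (C.2), $\bar f\ge a$ where $F>0$, and $\bar f\le-b$ where $F<0$.

Let $f_1$ be feasible in (2.3). Then $\bar f-f_1$ is orthogonal to $\mathcal P_m$ and has, weakly, the sign of $F$, which changes exactly $m+1$ times. By (D.1), each $y_k$ is one of these points of sign change. As $t=\cos\theta$ increases through $y_k$, the sign passes from negative to positive.

Lemma D.2 therefore gives $-w_{f_1}(y_k)\le-w_{\bar f}(y_k)$ for every $k$. Taking the maximum over $f_1$ and using (D.2),

$$P_m(y)\le\sum_kp_k\sigma_m(y_k)+C/m^2 .\qquad\square$$
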